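\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Isn}{I_{\mathrm{sn}}}

\title{Spike patterns at large cutoff values\\ in adaptive integrate-and-fire models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf\boldmath Touboul proved that the adaptation variable of the quadratic integrate-and-fire model diverges during a spike, and that it stays bounded when the nonlinearity $F$ grows faster than $v^{2+\varepsilon}$. We make this dichotomy exact and extend it from one spike to the whole spike train. Let $F$ be smooth and strictly convex, tend to $+\infty$ at both ends and satisfy $\int^\infty dv/F<\infty$, and let the adaptation parameters $a,b$ be positive. Adaptation then diverges if and only if $\int^\infty v\,dv/F=\infty$. In that case there is a critical current $I_*$, independent of the reset, that determines the behavior at all sufficiently large cutoffs. For $I\le I_*$ every spike train is finite, and for $I>I_*$ every infinite spike train converges to a unique regular spiking orbit. When the integral converges, by contrast, suitable parameters give Li--Yorke chaos at every cutoff. For $F(v)=v^2$ we find $I_*=b^2/4$ if $b\le a/2$ and $I_*=ab/4-a^2/16$ otherwise. Above this current, the period at cutoff $\theta\to\infty$ is $a^{-1}\log\log\theta+T_0+o(1)$. If this model has no equilibrium, the last cutoff $\theta_*$ at which it fails to be regular satisfies $\log\theta_*\sim c^2/(ab)$ as the reset potential $c$ tends to $+\infty$.}

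\section{Introduction}
Adaptive integrate-and-fire models describe a neuron by a membrane potential $v$ and an adaptation variable $w$ that obey
\begin{equation}\label{eq:model}
\begin{cases}
\dot v=F(v)-w+I,\\
\dot w=a(bv-w).
\end{cases}
\end{equation}
When $v$ reaches the cutoff $\theta$, the neuron spikes and the state jumps from $(\theta,w)$ to $(c,w+d)$. Throughout, $a,b>0$, the numbers $I,c,d$ are real, and $\theta>c$. We use two hypotheses on $F$.

\begin{Assump}\label{A1}
$F\in C^2(\R)$ is strictly convex and positive for large $v$, and $\int^{\infty}dv/F(v)<\infty$.
\end{Assump}
\begin{Assump}\label{A2}
$F(v)\to+\infty$ as $v\to-\infty$. Equivalently, the limit $F'(-\infty)$ belongs to $[-\infty,0)$.
\end{Assump}

Both hold for the quadratic model $F=v^2$ \cite{izh03}, the exponential model $F=e^v-v$ \cite{bg05} and the quartic model $F=v^4+2av$ \cite{tou08a}.

The spike pattern is encoded by the \emph{adaptation map} $\Phi$ of \cite{tb09}. If the solution starting at $(c,w)$ reaches the cutoff, then $\Phi(w)$ is the adaptation just after the reset. Otherwise $\Phi(w)$ is undefined. We call the model \emph{phasic} if every trajectory emits finitely many spikes. We call it \emph{regular} if $\Phi$ has a fixed point $w_\theta$ with $|\Phi'(w_\theta)|<1$ to which every infinite orbit of $\Phi$ converges. Either property rules out sustained bursting and chaos.

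Our starting point is the theorem of \cite{tou08b}. It states that if $F$ grows faster than $v^{1+\varepsilon}$, then $w$ blows up with $v$ when $F(v)/v^2$ has a finite limit, with logarithmic growth for $F=v^2$, and $w$ converges when $F$ grows faster than $v^{2+\varepsilon}$. This theorem concerns a single spike. For spike trains, the same paper gives simulations of the quadratic model in which the pattern bifurcates and the firing rate decays as $\theta$ grows.

Later work has followed other directions. The adaptation map was analyzed in \cite{tb09} for $F$ growing faster than $v^{2+\varepsilon}$. That analysis includes criteria for regular spiking and, under a condition on $F'(-\infty)$, a horizontal asymptote of $\Phi$. The effect of the cutoff on numerical error is studied in \cite{tou10}. Sufficient conditions on the parameters for regular spiking were derived from transverse contraction in \cite{fox12}, which is the closest predecessor of our main theorem. For slow adaptation, firing rates were obtained by averaging in \cite{sh12}, and bursts and chaos were established in \cite{rub17}. To our knowledge, the behavior of spike trains as $\theta\to\infty$ with the other parameters fixed has not been determined for any model in which $w$ diverges.

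We determine it here for all such models satisfying Assumptions \ref{A1} and \ref{A2}, with or without equilibria, and with no smallness condition on $a$. Section \ref{sec:one} contains an elementary sharpening of Touboul's theorem: $w$ diverges exactly when
\begin{equation}\label{eq:D}
\int^{\infty}\frac{v\,dv}{F(v)}=\infty. \tag{D}
\end{equation}
Section \ref{sec:train} contains the main result, Theorem \ref{thm:main}. Under \eqref{eq:D}, the model is phasic or regular at all large cutoffs, according to the position of $I$ relative to one critical current. In section \ref{sec:cons} we compute this current for the quadratic model, together with the asymptotics of the period and of the multiplier. We also prove that the conclusion of Theorem \ref{thm:main} is equivalent to \eqref{eq:D}. Finally, for large $c$, when there is no equilibrium and $F'(-\infty)=-\infty$, we locate the cutoff beyond which the model stays regular.

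\section{Adaptation variable along one spike}\label{sec:one}
This section uses only Assumption \ref{A1}. By convexity, that assumption implies $F'(v)\to\infty$ and $F(v)/v\to\infty$ as $v\to+\infty$. Put
\[
g(v)=F(v)-bv+I,\qquad y=F(v)-w+I .
\]
In the coordinates $(v,y)$, system \eqref{eq:model} takes the Li\'enard form
\begin{equation}\label{eq:lienard}
\dot v=y,\qquad \dot y=(F'(v)-a)\,y+a\,g(v).
\end{equation}
Where $y\ne0$, an orbit is a graph $w=W(v)$, or $y=Y(v)$ with $Y=F+I-W$, and
\begin{equation}\label{eq:graph}
W'=\frac{a(bv-W)}{Y}=a\Bigl(1-\frac gY\Bigr),\qquad Y'=F'-a+\frac{ag}{Y}.
\end{equation}
Two such graphs over the same interval satisfy
\begin{equation}\label{eq:diff}
(W_1-W_2)'=-\frac{a\,g}{Y_1Y_2}\,(W_1-W_2).
\end{equation}
The letters $C$ and $\delta$ denote positive constants that may change from line to line. We shall use four simple facts.
\begin{enumerate}
\item[(P1)] The second equation of \eqref{eq:model} gives
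\[
\min\bigl(w(0),\,b\min_{[0,t]}v\bigr)\le w(t)\le\max\bigl(w(0),\,b\max_{[0,t]}v\bigr).
\]
\item[(P2)] If $g>0$ on $[\alpha,\beta]$, a solution starting at $v=\alpha$ with $y\ge0$ reaches $\beta$ in finite time, and $y>0$ at all positive times up to then. Indeed, $\delta-Cy\le\dot y\le C(1+y)$ for $y\ge0$ and $v\in[\alpha,\beta]$.
\item[(P3)] If $g>0$ on $[L,\infty)$, the spiking zone $\{v\ge L,\ w\le bv\}$, used in \cite{tou08b}, is forward invariant. Indeed, $y\ge g>0$ in this zone, and $\frac{d}{dt}(bv-w)=by>0$ on $w=bv$. In this zone $w$ is nondecreasing.
\item[(P4)] Over a compact interval of values of $v$, the slope $Y'$ is bounded uniformly in the region $|Y|\ge1$.
\end{enumerate}

\begin{theorem}\label{thm:one}
Under Assumption \ref{A1}, consider a forward solution of \eqref{eq:model}, without reset, along which $v$ is unbounded above. Then $v\to+\infty$ in finite time, and the orbit ends as a graph $W$ in the spiking zone. As $\theta\to\infty$:
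\begin{enumerate}
\item[(i)] if \eqref{eq:D} holds, then $W(\theta)\sim ab\int^\theta v\,dv/F(v)\to\infty$;
\item[(ii)] if \eqref{eq:D} fails, then $W$ has a finite limit and $W(\infty)-W(\theta)\sim ab\int_\theta^\infty v\,dv/F(v)$;
\item[(iii)] if $F=v^2$, then $W(\theta)=ab\log\theta+\Omega+O(\theta^{-1}\log\theta)$, where the constant $\Omega$ depends on the orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $L>\max(0,v(0),w(0)/b)$ such that $F,g>0$ on $[L,\infty)$. By (P1), the solution is in the spiking zone when $v$ first equals $L$. From then on $\dot v\ge g(v)$. Since $g\sim F$, the remaining lifetime is at most $\int_L^\infty dv/g<\infty$.

The bounds $W(L)\le W(v)\le bv$ give $Y\sim F$, and hence $W'=O(v/F)\to0$. Thus $W=o(v)$. Substituting this into \eqref{eq:graph} yields $W'\sim ab\,v/F$, and integration gives (i) and (ii). For $F=v^2$ we now know that $W=O(\log v)$. Therefore $W'=ab/v+O(v^{-2}\log v)$, which gives (iii).
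\end{proof}

For example, $w$ diverges if $F\sim v^2\log v$ and converges if $F\sim v^2\log^2v$. Neither case is decided in \cite{tou08b}.

\section{Adaptation variable along the spike train}\label{sec:train}
From now on Assumptions \ref{A1} and \ref{A2} are in force. The function $g$ is then strictly convex and tends to $+\infty$ at both ends. Let $\Isn=\max_v(bv-F(v))$ be the saddle-node current. For $I>\Isn$ we have $g>0$. For $I\le\Isn$, the zeros $v_-\le v_+$ of $g$ give the equilibria.

If $I>\Isn$, every solution starting below the cutoff reaches it transversally, so $\Phi$ is defined and $C^1$ on $\R$. This follows from (P2) once $y\ge0$. While $y<0$, we have $\dot w=a(y-g)\le-a\min g<0$, and the solution stays in the compact set $\{F(v)+I\le w\le w(0)\}$. Hence $y$ vanishes in finite time.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1} and \ref{A2} and condition \eqref{eq:D} hold. There is $I_*\in[-\infty,\Isn]$, depending only on $F,a,b$, with the following property. For all $I,c,d\in\R$ there is $\theta_0$ such that, at every cutoff $\theta\ge\theta_0$:
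\begin{enumerate}
\item[(i)] if $I\le I_*$, the model is phasic;
\item[(ii)] if $I>I_*$, the model is regular.
\end{enumerate}
In case (ii), $w_\theta\to\infty$ as $\theta\to\infty$.
\end{theorem}

A large cutoff produces a large adaptation, which drives the potential far to the left after the reset. We first decide whether the neuron spikes on its way back. We then show that the excursion contracts distances.

\subsection{The critical current}
Let $s$ be such that $g>0$ on $(-\infty,s]$. We call the solution of \eqref{eq:lienard} starting at $(s,0)$ a \emph{rebound arc with foot $s$} if $y>0$ at all later times and $v\to+\infty$. Its graphs over $[s,\infty)$ are denoted by $Y_s$ and $W_s$.\footnote{For a related description of spikes induced by inhibition, in terms of a threshold curve, see \cite{ton14}.}

\begin{lemma}\label{lem:arc}
There is $I_*\in[-\infty,\Isn]$ such that rebound arcs exist if and only if $I>I_*$. If $s$ is a foot, so is every $s'<s$, and $Y_{s'}>Y_s$ on $[s,\infty)$. If $I\le I_*$, a solution that visits $\{v<v_+,\ y<0\}$ satisfies $v<v_+$ at all later times.
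\end{lemma}

\begin{proof}
Let $s$ be a foot for the current $I$, and take $I'\ge I$ and $s'<s$. By (P2), the solution with current $I'$ starting at $(s',0)$ reaches $v=s$ with $y>0$. It cannot meet $Y_s$ afterwards. For $I'=I$ this follows from uniqueness. For $I'>I$, its slope at a first contact would exceed $Y_s'$ by $a(I'-I)/Y_s$, which is impossible for a graph arriving from above. By (P4) its graph extends to all larger $v$, so it is a rebound arc.

The set of currents admitting an arc is therefore closed under increasing $I$. By (P2) it contains $(\Isn,\infty)$. To see that it is open, take a foot $s$ and choose $\eta>0$ and $L>s+\eta$ with $g>0$ outside $(s+\eta,L)$. This positivity survives a small change of $I$. The perturbed solution from $(s,0)$ has $y>0$ up to $s+\eta$ by (P2), from there to $L$ by continuous dependence, and beyond $L$ by (P2). So the set has the form $(I_*,\infty)$.

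Finally, let $I\le I_*$. Suppose that a solution starting in $\{v<v_+,\ y<0\}$ first reaches $v_+$ at time $t_1$. Then $y(t_1)>0$, because $(v_+,0)$ is an equilibrium. Let $t_0<t_1$ be the last zero of $y$ before $t_1$, and put $s=v(t_0)<v_+$. We have $ag(s)=\dot y(t_0)\ge0$, and $g(s)\neq0$ since $(s,0)$ is not an equilibrium. Thus $s<v_-$. By (P2), $y$ remains positive after $t_1$ and $v\to\infty$. Hence $s$ is a foot, a contradiction.
\end{proof}

\subsection{Contraction during the excursion}
Fix $\ell$ such that $F'<0$ and $g>0$ on $(-\infty,\ell]$. On this half-line put $f=a-F'>a$. For $p>0$, start \eqref{eq:lienard} at $(\ell,-p)$. While $y<0$ we have $\dot y\ge ag(\ell)>0$, so the solution turns at a point $(s(p),0)$. By (P2) it then returns to a point $(\ell,h(p))$ with $h(p)>0$. By (P4), $s(p)\to-\infty$ as $p\to\infty$.

The divergence of \eqref{eq:lienard} is $-f$. Liouville's formula for the map between two transversals therefore gives
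\begin{equation}\label{eq:liouville}
h'(p)=\frac{p}{h(p)}\exp\Bigl(-\int f(v(t))\,dt\Bigr)>0,
\end{equation}
where the integral is taken over the excursion. The idea of proving regular spiking through transverse contraction is that of \cite{fox12}. Here we need a bound that is uniform in the size of the excursion.

\begin{lemma}\label{lem:half}
We have $\limsup_{p\to\infty}h'(p)<1$. If $F'(-\infty)=-\infty$, or if $h$ is bounded, then $h'(p)\to0$ as $p\to\infty$.
\end{lemma}

\begin{proof}
Put the origin of time at the turning point, so that the excursion occupies $[t_-,t_+]$ with $t_-<0<t_+$. Set
\[
\Gamma(t)=\int_0^tf(v(t'))\,dt',\qquad Z=ye^{\Gamma},\qquad x=\ell-v,\qquad \sigma=\ell-s(p).
\]
Write $Z_+=Z(t_+)$ and $U=2a\int_0^\sigma g\,dx$. Formula \eqref{eq:liouville} reads $h'=|Z(t_-)|/Z_+$, and \eqref{eq:lienard} gives $\frac{d}{dt}Z^2=2ag\,e^{2\Gamma}\dot v$. Since $\Gamma\le0$ on the outward leg, we have $Z(t_-)^2\le U$. Hence
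\begin{equation}\label{eq:hU}
h'(p)^2\le U/Z_+^2 .
\end{equation}
Parametrize the return leg by $x\in[0,\sigma]$. On it, $\Gamma$ and $Z$ are nonnegative decreasing functions of $x$, and $\frac{d}{dx}e^{-\Gamma}=f/Z$. Thus
\begin{equation}\label{eq:Z}
Z(x)^2=2a\int_x^\sigma g\,e^{2\Gamma}\,dx',\qquad
e^{-\Gamma(x)}=\frac{h}{Z_+}+\int_0^x\frac fZ\,dx'.
\end{equation}

Suppose first that $F'(-\infty)=-\infty$. The second identity at $x=\sigma$ gives $Z_+\ge\int_0^\sigma f\,dx\ge F(s)-F(\ell)$. Also $U\le2a\sigma g(s)$. As $s\to-\infty$, we have $F(s)/|s|\to\infty$ and $g(s)\sim F(s)$. So \eqref{eq:hU} yields $h'^2=O(|s|/F(s))\to0$.

Suppose now that $F'(-\infty)$ is finite, and let $\sigma\ge1$. Then $a\le f\le C$ and $bx\le g\le C(1+x)$, so $U\le C\sigma^2$. The first identity in \eqref{eq:Z} and the monotonicity of $\Gamma$ show that $y^2\le U$ on the return leg. For $x\le\sigma/2$ it follows that
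\[
\Gamma(x)=\int_x^\sigma\frac fy\,dx'\ge\frac{a\sigma}{2\sqrt U}\ge\delta,
\qquad Z(x)^2\ge\tfrac34ab\,\sigma^2 .
\]
The first bound gives $Z_+^2\ge U+(e^{2\delta}-1)ab\sigma^2/4$. Together with $U\le C\sigma^2$ and \eqref{eq:hU}, this proves $\limsup h'<1$. The second bound and \eqref{eq:Z} give $e^{-\Gamma(x)}\le C(h+x)/\sigma$ for $x\le\sigma/2$. Therefore
\[
Z_+^2\ge\delta\sigma^2\int_0^{\sigma/2}\frac{x\,dx}{(h+x)^2}.
\]
If $h$ is bounded, this integral tends to infinity with $\sigma$, and \eqref{eq:hU} gives $h'\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $I_*$ from Lemma \ref{lem:arc}. Fix $I$ and $c$, and choose $\ell<c$ as above.

\medskip\noindent\emph{Step 1: large values of $w$.}
By (P4), for large $w$ the solution starting at $(c,w)$ moves left to $v=\ell$ along a graph $Y_{\rm out}=-w+O(1)$. It arrives with $y=-p$, where $p=w+O(1)$.

If $I\le I_*$, Lemma \ref{lem:arc} shows that $v<v_+$ from then on. So there is $M$ such that $\Phi$ is undefined on $[M,\infty)$ for every $\theta>\max(c,v_+)$.

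If $I>I_*$, fix a foot $s_0<\ell$. For large $w$ we have $s=s(p)<s_0$, so the solution continues along the rebound arc $Y_s>Y_{s_0}$ and spikes. By \eqref{eq:diff} and the chain rule,
\begin{equation}\label{eq:deriv}
\Phi'(w)=-\exp\Bigl(\int_\ell^c\frac{ag}{Y_{\rm out}^2}\,dv\Bigr)\;h'(p)\;
\exp\Bigl(-\int_\ell^\theta\frac{ag}{Y_s^2}\,dv\Bigr).
\end{equation}
The first exponential tends to $1$ as $w\to\infty$. For every $\theta$, the second is at most
\[
E(w)=\exp\int_{\{g<0\}}\frac{a|g|}{Y_s^2}\,dv .
\]
The set $\{g<0\}$ has compact closure in $(\ell,\infty)$, and $Y_s>Y_{s_0}$, so $E$ is bounded. The increasing function $h$ is either bounded or tends to infinity. In the first case $h'\to0$ by Lemma \ref{lem:half}. In the second case $E\to1$ by (P4), while $\limsup h'<1$. In both cases there are $M$ and $q<1$, independent of $\theta$ and $d$, such that
\begin{equation}\label{eq:contr}
-q\le\Phi'(w)<0\qquad\text{for all } w\ge M .
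\end{equation}

\noindent\emph{Step 2: the remaining values of $w$.}
Choose $L>\max(c,M/b)$ with $g>0$ on $[L,\infty)$. Let $\overline W$ be the graph of the solution starting at $(v,w)=(L,bL)$. For $\theta>L$ put $N=\overline W(\theta)+d$. By Assumption \ref{A2} there is $B<c$ with $F(B)+I>bL$.

Let $w\le M$ belong to the domain of $\Phi$, and follow the solution from $(c,w)$ until it first reaches $v=L$. By (P1), $w(t)\le bL$ during this time. So $\dot v>0$ whenever $v=B$, which forces $v>B$ throughout. Applying (P1) again gives $w(t)\ge\min(w,bB)\ge w-|M-bB|$.

At $v=L$ the solution is in the spiking zone. By \eqref{eq:diff}, $\overline W-W$ is nonnegative and nonincreasing on $[L,\theta]$. With $K=bL+|M-bB|$, which does not depend on $w$, $\theta$ or $d$, we obtain
\begin{equation}\label{eq:drift}
w+N-K\le\Phi(w)\le N\qquad\text{for all $w\le M$ in the domain of $\Phi$.}
\end{equation}

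\noindent\emph{Step 3: iteration.}
By \eqref{eq:D} and Theorem \ref{thm:one}, $N\to\infty$ as $\theta\to\infty$. Take $\theta$ so large that $N\ge\max(K,M)+1$. By \eqref{eq:drift}, each iteration from a point $w\le M$ increases $w$ by at least $1$. Hence no infinite orbit stays in $(-\infty,M]$. If $I\le I_*$, Step 1 then shows that there is no infinite orbit. This proves (i).

If $I>I_*$, then \eqref{eq:contr} and \eqref{eq:drift} give $\Phi\le N$ on the whole domain. So every infinite orbit enters $[M,N]$. On this interval,
\[
\Phi(w)\ge\Phi(M)-q(N-M)\ge(1-q)N+(1+q)M-K .
\]
The right side tends to infinity with $\theta$. For large $\theta$, the map $\Phi$ is therefore a contraction of $[M,N]$ into itself. Its fixed point $w_\theta$ attracts every infinite orbit, and $w_\theta\to\infty$. This proves (ii). \qed

\section{Consequences}\label{sec:cons}

\subsection{Critical current and firing rate of the quadratic model}
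For the quadratic model, the critical current and the leading behavior of the regular orbit can be computed.

\begin{theorem}\label{thm:quad}
Let $F(v)=v^2$ and $a,b>0$. Then
\[
I_*=\begin{cases} b^2/4&\text{if } b\le a/2,\\ ab/4-a^2/16&\text{if } b\ge a/2.\end{cases}
\]
Fix $I>I_*$ and $c,d\in\R$, and let $T_\theta$ be the period of the regular spiking orbit. As $\theta\to\infty$,
\begin{align*}
w_\theta&=ab\log\theta+O(1),\\
T_\theta&=a^{-1}\log\log\theta+T_0+o(1),\\
\Phi'(w_\theta)&=-\exp\Bigl(-4\sqrt{(b/a)\log\theta}+O(\log\log\theta)\Bigr),
\end{align*}
where $T_0$ depends only on $a,b,I$.
\end{theorem}

\begin{proof}
Put
\[
k=b-\frac a4,\qquad I_0=\frac{ak}4,\qquad \mu=a(I-I_0),\qquad z=y-\frac a2(k-v).
\]
Then $g=(v-a/4)(v-k)+\mu/a$, and \eqref{eq:lienard} gives\footnote{For $F=v^2$, system \eqref{eq:lienard} is the Bogdanov--Takens system up to an affine change of variables and a rescaling of time. Its invariant line, here $z=0$ at $\mu=0$, is known from the global study of that system; see \cite{per92,gas13}.}
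\begin{equation}\label{eq:z}
\dot z=(2v-a/2)\,z+\mu .
\end{equation}
We shall use twice the following fact: if $u(0)>0$ and $\dot u\le-\rho u-\nu$ while $u>0$, with $\rho,\nu>0$, then $u$ vanishes by the time
\begin{equation}\label{eq:time}
\rho^{-1}\log\bigl(1+\rho\,u(0)/\nu\bigr).
\end{equation}

\noindent\emph{The return leg.}
Let $\mu>0$ and $\ell\le\min(0,k,c)-1$, so that $F'<0$ and $g>0$ on $(-\infty,\ell]$. Consider the solution starting at $(v,y)=(s,0)$ as $s\to-\infty$. Initially $z=-\frac a2(k-s)$. While $z\le0$ we have $k-v\ge(k-s)e^{-at/2}$, and hence $2v-a/2\le-\delta|s|$ if also $t\le1$. Apply \eqref{eq:time} to $u=-z$. It shows that $z$ vanishes after a time $O(|s|^{-1}\log|s|)$, at a potential $s_1=s+O(\log|s|)$.

By \eqref{eq:z}, $z$ is positive from then on, and $z\le\mu/2$ as long as $v\le\ell$. Thus, uniformly in $s$,
\begin{equation}\label{eq:slow}
0\le y-\frac a2(k-v)\le\frac\mu2,\qquad
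\frac1y=\frac{2}{a(k-v)}+O(v^{-2})\qquad(s_1\le v\le\ell).
\end{equation}

\noindent\emph{The critical current.}
Suppose that $b\ge a/2$, so that $k\ge a/4$. If $I>I_0$, the solution just considered satisfies $y\ge z$ and $\dot z\ge\mu-Cz$ for $s_1\le v\le k$. It therefore reaches $v=k$ with $y>0$. As $g>0$ on $[k,\infty)$, it is a rebound arc by (P2). If $I=I_0$, a foot would satisfy $s<a/4\le k$. Then $z<0$ initially, and by \eqref{eq:z} at all times. This is incompatible with $y>0$ at $v=k$. Hence $I_*=I_0$.

Suppose that $b<a/2$, and let $I=\Isn=b^2/4$, so that $g=(v-b/2)^2$. A rebound arc would start below the line $y=\frac a2(b/2-v)$. It would meet this line for the first time at some $v<b/2$, with slope at least $-a/2$. But on this line \eqref{eq:graph} gives $Y'=b-a<-a/2$. So there is no arc, and $I_*=b^2/4$.

\medskip\noindent\emph{The fixed point.}
Let $I>I_*$. Then $\mu>0$, because $b^2/4-I_0=(b/2-a/4)^2\ge0$. Since $w_\theta\to\infty$, the turning point $s$ of the periodic orbit tends to $-\infty$. By \eqref{eq:slow}, $h$ is bounded. Over $[\ell,\infty)$, the arc $Y_s$ therefore lies between a fixed arc $Y_{s_0}$, with $s_0<\ell$, and the solution of \eqref{eq:graph} with $Y(\ell)=\sup h$. Theorem \ref{thm:one}(iii), applied to these two graphs, gives $w_\theta=ab\log\theta+O(1)$.

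\medskip\noindent\emph{The outward leg.}
Put $r=\sqrt{w_\theta}$. Between the reset and the turning point we have $v^2+I\le w\le r^2$. So $v=O(r)$, $y=O(r^2)$ and $\dot w=O(r^2)$. During a fixed short time, therefore, $w\ge0.9r^2$, and $y\le-r^2/2$ as long as $v\ge-r/2$. Hence $v$ reaches $-r/2$ in time $O(1/r)$.

After that, $u=-y$ satisfies $\dot u\le-ru-ag(\ell)$. By \eqref{eq:time}, the whole outward leg lasts $O(r^{-1}\log r)$. At its end $s^2+I=w=r^2+O(r\log r)$. Consequently both $|s|$ and $|s_1|$ equal $r+O(\log r)$.

\medskip\noindent\emph{The period.}
We have shown that $T_\theta=\int_{s_1}^\theta dv/Y_s+o(1)$. The functions $Y_s$ increase as $s\to-\infty$, so $1/Y_s$ converges pointwise. On $[\ell,\infty)$ it is dominated by the integrable function $1/Y_{s_0}$. On $[s_1,\ell]$, the error term in \eqref{eq:slow} is dominated by $C/v^2$. By dominated convergence, the limit
\[
T_1=\lim_{s\to-\infty}\Bigl(\int_{s_1}^\infty\frac{dv}{Y_s}-\frac2a\log|s|\Bigr)
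\]
exists and is finite. It depends only on $a,b,I$. Since $\int_\theta^\infty dv/Y_{s_0}\to0$, we get $T_\theta=\frac2a\log r+T_1+o(1)$. This is the stated formula, with $T_0=T_1+a^{-1}\log(ab)$.

\medskip\noindent\emph{The multiplier.}
Both integrals in \eqref{eq:deriv} are bounded, the second because $Y_s\ge Y_{s_0}\sim v^2$. In \eqref{eq:liouville} we have $\log(p/h)=O(\log r)$. The outward leg and the return up to $s_1$ last $O(r^{-1}\log r)$, with $f=O(r)$, so they contribute $O(\log r)$ to $\int f\,dt$. By \eqref{eq:slow}, the rest contributes
\[
\int_{s_1}^\ell\frac{a-2v}{Y_s}\,dv=\int_{s_1}^\ell\Bigl(\frac4a+O(|v|^{-1})\Bigr)dv=\frac{4r}a+O(\log r).
\]
Substituting $r=\sqrt{ab\log\theta}+o(1)$ completes the proof.
\end{proof}

The firing rate is thus asymptotic to $a/\log\log\theta$. This proves and quantifies the convergence to zero reported in \cite{tou08b}.

As an illustration, consider the equations $\dot V=0.04V^2+5V+140-u+I_{\rm app}$ and $\dot u=a(bV-u)$ of \cite{izh03}. They reduce to \eqref{eq:model} with $F=v^2$ through
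\[
v=0.04V+2.5,\qquad w=0.04u+2.5b,\qquad I=0.04I_{\rm app}-0.65+2.5b.
\]
For $a=0.02$ and $b=0.2$, the critical current is exactly $I_{\rm app}=3.774375$. The resting state remains stable for $I_{\rm app}<3.7975$. Between these two values, rest and regular spiking coexist at large cutoffs, whatever the reset.

\subsection{Intermediate cutoffs and the converse of Theorem \ref{thm:main}}
We now show that \eqref{eq:D} cannot be dropped from Theorem \ref{thm:main}, and we estimate how large the cutoff must be. Let $I>\Isn$, so that every real number is a foot. Let $R=W_0$ be the graph of the arc with foot $0$. For $\theta>c>0$ put
\[
A=F(c)+I,\qquad \lambda=\frac{R(\theta)+d}{A}.
\]
For large $c$, we compare $\Phi$ with a map that is a translation below $A$ and constant above $A$. This way of finding bursts and chaos comes from \cite{rub17}, where the limit is $a\to0$. Here $a$ is fixed, and the estimates must be uniform in the cutoff.

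\begin{theorem}\label{thm:inter}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $I>\Isn$, and that $0<\varepsilon<1/4$. There is $c_0$ such that the following holds for all $c\ge c_0$, $\theta>c$ and $d\in\R$.
\begin{enumerate}
\item[(i)] If $\varepsilon\le\lambda\le\frac12-\varepsilon$, then $\Phi$ has cycles of all periods and is chaotic in the sense of Li and Yorke.
\item[(ii)] If $F'(-\infty)=-\infty$ and $\frac{1+\varepsilon}{n}\le\lambda\le\frac{1-\varepsilon}{n-1}$ for an integer $n\ge2$, then $\Phi$ has an attracting cycle of period $n$.
\item[(iii)] If $F'(-\infty)=-\infty$ and $\lambda\ge1+\varepsilon$, the model is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
All limits are taken as $c\to\infty$, uniformly in $\theta$, $d$ and the indicated values of $w$. Put $\eta=\varepsilon/2$. Note that $c=o(A)$ and $R(c)=o(A)$.

By \eqref{eq:diff}, $\Phi$ is increasing and $1$-Lipschitz on $(-\infty,A]$. It is decreasing on $[A,\infty)$, since a larger $w$ leads to a smaller foot, and so to a lower graph $W_s$.

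\medskip\noindent\emph{Estimate for $w\le A$.}
The solution moves to the right along a graph $Y$. For large $c$ it satisfies $\dot y\ge ag(c)$, so it reaches $c+1$ in time $o(1)$. By \eqref{eq:graph}, $Y(c+u)\ge F(c+u)-F(c)-au$. For $u\ge1$ this lower bound increases to infinity with $c$, and its reciprocal is integrable on $[1,\infty)$ for each large $c$. By dominated convergence, $\int_c^\infty dv/Y=o(1)$.

For large $c$ we also have $Y_0\ge g$ on $[c,\infty)$. Comparing the solution with $R$ by \eqref{eq:diff} therefore gives
\begin{equation}\label{eq:left}
\Phi(w)=\lambda A+\kappa\,(w-R(c)),\qquad 1-o(1)\le\kappa\le1,
\end{equation}
where $\kappa=\exp\bigl(-\int_c^\theta ag/(YY_0)\,dv\bigr)$.

\medskip\noindent\emph{Estimate for $w\ge(1+\eta)A$.}
Fix $\ell<0$ as in Lemma \ref{lem:half}, independently of $c$. On $[\ell,c]$ we have $F+I\le A$ and $0<g\le2A$. As long as $|Y_{\rm out}|\ge\eta A/2$, equation \eqref{eq:graph} gives $|W'|\le a(1+4/\eta)$. Then $W=w+O(c)$, and so $|Y_{\rm out}|\ge\eta A-o(A)$. These bounds thus persist down to $v=\ell$, and $p=w+o(A)$.

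The solution turns at a foot $s<0$. By \eqref{eq:diff} and (P4),
\[
0\le R(\theta)-W_s(\theta)\le Y_s(0)\le h(p)+C.
\]
In particular,
\begin{equation}\label{eq:right}
\Phi(w)\le\lambda A .
\end{equation}
If $F'(-\infty)=-\infty$, Lemma \ref{lem:half} gives $h'(p)\to0$, hence $h(p)=o(p)$. In \eqref{eq:deriv}, the first integral is $O(c/A)$ and the second is positive. In that case, therefore,
\begin{equation}\label{eq:flat}
\Phi(w)=\lambda A+o(w),\qquad \Phi'(w)=o(1).
\end{equation}

\noindent\emph{Proof of (i).}
By \eqref{eq:left}, $\Phi(\lambda A)<A$ and $\Phi(A)\ge(1+\eta)A$. So there is $x\in(\lambda A,A)$ with $\Phi(x)=A$, and \eqref{eq:right} gives
\[
\Phi^3(x)<x<\Phi(x)<\Phi^2(x).
\]
By Theorem 1 of \cite{ly75}, a continuous self-map of an interval with such a point has cycles of all periods and an uncountable scrambled set.

\medskip\noindent\emph{Proof of (ii).}
The hypothesis forces $n\le(1+\varepsilon)/(2\varepsilon)$. Let $J=[(\lambda-\eta/2)A,\lambda A]$. For $w\in J$, induction with \eqref{eq:left} gives $\Phi^j(w)=w+j\lambda A+o(A)$ for $0\le j\le n-1$. These points lie below $A$ for $j\le n-2$, and in $[(1+\eta)A,3A]$ for $j=n-1$. By \eqref{eq:flat}, $\Phi^n$ maps $J$ into itself with derivative $o(1)$. Its fixed point has least period $n$, because exactly one of its first $n$ iterates exceeds $A$.

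\medskip\noindent\emph{Proof of (iii).}
By \eqref{eq:flat}, $\Phi$ is a contraction of $J=[(1+\eta)A,3\lambda A]$ into itself. By \eqref{eq:left}, $\max\Phi=\Phi(A)\le3\lambda A$. Monotonicity then shows that $\Phi$ maps $[A,(1+\eta)A]$ into $J$. For $w\le A$, \eqref{eq:left} gives $\Phi(w)-w\ge\lambda A-o(A)$. Hence every orbit enters $J$.
\end{proof}

\begin{corollary}\label{cor:equiv}
Under Assumptions \ref{A1} and \ref{A2}, and for fixed $a,b>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{eq:D} holds;
\item[(b)] $w$ blows up whenever $v$ blows up to $+\infty$;
\item[(c)] for all $I,c,d$, the model is phasic or regular at every sufficiently large cutoff.
\end{enumerate}
If they fail, then for each $I>\Isn$ there are $c$ and $d>0$ such that $\Phi$ has cycles of all periods and is Li--Yorke chaotic at every cutoff $\theta>c$.
\end{corollary}

\begin{proof}
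Theorem \ref{thm:one} shows that (a) and (b) are equivalent, and Theorem \ref{thm:main} shows that they imply (c). If \eqref{eq:D} fails, then $R$ is bounded. Taking $d=A/4$ gives $\lambda\to1/4$ as $c\to\infty$, uniformly in $\theta>c$. So Theorem \ref{thm:inter}(i) applies with $\varepsilon=1/8$, and (c) fails.
\end{proof}

\begin{corollary}\label{cor:last}
Suppose that Assumption \ref{A1} and \eqref{eq:D} hold and that $F'(-\infty)=-\infty$. Fix $I>\Isn$ and $d$. Let $\theta_*(c)$ be the infimum of the numbers $\theta_0\ge c$ such that the model is regular at all cutoffs $\theta>\theta_0$. Then
\[
ab\int^{\theta_*(c)}\frac{v\,dv}{F(v)}\sim F(c)\qquad(c\to+\infty).
\]
In particular, $\log\theta_*(c)\sim c^2/(ab)$ for the quadratic model.
\end{corollary}

\begin{proof}
For large $c$, the number $\lambda$ is a continuous nondecreasing function of $\theta\in[c,\infty)$, running from $o(1)$ to $\infty$. By Theorem \ref{thm:inter}, the model is regular when $\lambda\ge1+\varepsilon$, and it has a cycle of period two when $\lambda=1-\varepsilon$. So the value of $\lambda$ at $\theta_*(c)$ tends to $1$. Now apply Theorem \ref{thm:one}(i) to $R$.
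\end{proof}

Under the hypotheses of Corollary \ref{cor:last}, fix $n\ge2$ and take $c$ large. Raising the cutoff alone then takes the model through attracting bursts of $n,n-1,\dots,2$ spikes before it becomes regular. Thus the kind of sensitivity observed numerically in \cite{tou08b} does occur, but only over a bounded range of cutoffs.

\section*{Conclusion}
Under Assumptions \ref{A1} and \ref{A2}, the integral $\int^\infty v\,dv/F$ decides both whether adaptation diverges during a spike and whether a large cutoff always eliminates sustained bursting and chaos. In the divergent case, the eventual behavior is phasic or regular, and the choice between the two does not depend on the reset. For the quadratic model, it is given by an explicit inequality between $a$, $b$ and $I$.

This classification is asymptotic. By Corollary \ref{cor:last}, the cutoff it requires can be far beyond the values used in simulations, so the cutoff still has to be treated as a parameter when the model is fitted to data.

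\end{document}
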